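\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cP{{\mathcal P}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\operatorname{MacroCov}}
\newcommand{\Size}{\operatorname{Size}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Macro-coverage guarantees with a label budget\\ independent of the number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

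\begin{document}
\maketitle

\begin{abstract}
Macro-coverage, the average of the class-conditional coverages of a prediction set, was introduced to protect rare classes in long-tailed classification. The existing way to guarantee it needs labeled calibration examples from nearly every class, which long-tailed problems seldom provide. In this work, we show that if unlabeled data are plentiful and we may choose which points to label, the number of labels need not depend on the number of classes. Our procedure has a finite-sample macro-coverage guarantee for every distribution and every classifier. It uses the classifier to retrieve examples of a few random classes, and corrects the resulting selection bias with a random audit. We determine the number of labels needed to come within $\eps$ of the oracle at miscoverage level $\alpha$. Over an explicit range of parameters it is of order $(\alpha H+\beta\kappa)/\eps^2$, where $\kappa$ measures class imbalance, and $1/H$ and $\beta$ measure the precision and the miss rate of the classifier's shortlists. The finest accuracy available at a cost independent of the number of classes is of order $\beta^2$. Finally, choosing the points is essential. On problems with $K$ classes that our procedure solves with $O(\log^2K)$ labels, every valid method based on a random labeled sample needs $\Omega(K)$ labels, even if it knows the feature distribution.
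\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted classifier into a set-valued predictor $\cC:\cX\to2^{\cY}$ whose coverage is guaranteed without assumptions on the data distribution \citep{vovk2005}. Part of its appeal is that calibration is cheap. About $1/\alpha$ labeled examples give a nontrivial set with marginal coverage $1-\alpha$, and about $\alpha/\eps^2$ examples determine the coverage to within $\eps$, whether the label space $\cY$ has ten classes or a million.

In long-tailed problems such as species identification, marginal coverage says little about rare classes. \citet{ding2026} therefore proposed to target \emph{macro-coverage},
\[
\MC(\cC):=\sum_{y\in\cY}w_y\,\P(Y\in\cC(X)\mid Y=y),
\]
where the weights sum to one and are usually $w_y=1/|\cY|$. \citet{bdb2026} gave the first finite-sample guarantee for this criterion, using label-weighted conformal prediction. Calibration is then no longer cheap. Their method returns all of $\cY$ whenever the classes absent from the calibration data have total weight above $\alpha$, so with uniform weights it needs at least $(1-\alpha)|\cY|$ labeled examples.

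Since macro-coverage is an average over classes, one would like to calibrate on a small random sample of classes. Applications often have a large supply of unlabeled inputs, and the classifier can suggest which of them an expert should inspect to find a given class. But examples found in this way are ones that the classifier already recognizes, so calibrating on them can undercover. To draw an unbiased example of class $y$, one has to label about $1/\P(Y=y)$ inputs, which brings back the dependence on $|\cY|$.

\paragraph{Our contribution.}
We show that this selection bias can be corrected without drawing an unbiased example of any prescribed class. We propose \emph{retrieve-and-audit conformal prediction}, which guarantees macro-coverage under every distribution, with an expected number of labels that is bounded independently of $|\cY|$ (Theorem~\ref{thm:valid}). Its sets are close to those of an oracle that knows the distribution, up to a bias that is \emph{quadratic} in the rate at which retrieval overlooks examples (Theorems~\ref{thm:oracle} and~\ref{thm:upper}). We prove a matching lower bound on the number of labels, which applies to all adaptive procedures and all forms of prediction set, and we show that the quadratic bias cannot be avoided (Theorem~\ref{thm:lower}). Lastly, we prove an exponential separation from every method that calibrates on a random labeled sample (Theorem~\ref{thm:passive}).

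\subsection{Related work}

Label-weighted conformal prediction \citep{bdb2026} builds on group-weighted conformal prediction \citep{bb2024}, and estimates class frequencies by calibration counts. If the frequencies were known, one could instead use importance weights \citep{tibshirani2019} or rejection sampling \citep{park2022}. We do not know them, and we never estimate most of them. \citet{octadion2026} predict thresholds for classes without calibration data while retaining a marginal guarantee. \citet{han2026} study the labels needed for class-conditional coverage under distribution shift.

Choosing which test points to label is the subject of active evaluation and inference \citep{sawade2010,poms2021,zrnic2024,ashouritaklimi2026}, where a model guides importance sampling in order to reduce variance. Our difficulty is that the target averages a very large number of ratios, each with an unknown small denominator. Related phenomena are known for sublinear algorithms. Estimating support size from random samples takes nearly linearly many of them \citep{wu2019}. Approximate frequency predictions help \citep{eden2021}, and exact frequency queries or conditional samples can remove the dependence on the domain size from some problems \citep{canonne2014,canonne2015}. Sampling an item and exploring locally to find the reciprocal size of its group appears in \citet{chazelle2005}. In our setting the only means of exploration is an untrusted classifier, which sees an unknown fraction of each class.

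Technically, our acceptance step extends the two-coin algorithm of \citet{goncalves2017}, and its success probability is the generalized Barker function studied by \citet{agrawal2023}. We scan thresholds from the top as in \citet{bates2021}, and analyze the scan by optional stopping, in the spirit of \citet{storey2004}. Theorem~\ref{thm:passive} uses the Chebyshev moment-matching method of \citet{wu2019}.

\section{Method}\label{sec:method}

We first describe how a classifier can be used to look for examples of a class. We then define the calibration algorithm and compare its output with that of an oracle.

\emph{Setting.} Let $(X,Y)\sim P$, where $\cY$ is finite and each class has positive probability. Fix positive weights $w_y$ summing to one, and a level $\alpha\in(0,1)$. We may draw independent copies of $X$ for free, and after seeing a copy we may buy its label. A procedure returns a random prediction set $\widehat\cC$. We write $\MC(\widehat\cC)$ and $\Size(\widehat\cC):=\E_X|\widehat\cC(X)|$ for its macro-coverage and average size on a new test point, with $\widehat\cC$ held fixed. The procedure is \emph{valid} if $\E\MC(\widehat\cC)\ge1-\alpha$ for every $P$.

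\subsection{Shortlists}

We are given a fixed score $s(x,y)$, with small values indicating plausible labels, and a fixed \emph{shortlist} $\Gamma(x)\subseteq\cY$. For example, $\Gamma(x)$ may consist of the top-ranked labels, or of those passing a loose score threshold. Scores are finite on the shortlist, and we set $s(x,y)=\infty$ for $y\notin\Gamma(x)$. We take $s(X,Y)$ to have no atoms other than $\infty$. This can always be arranged by adding a little independent noise to the score and regarding the noise as part of $X$. Define
\[
\cC_t(x):=\{y:s(x,y)\le t\},\qquad R(t):=1-\MC(\cC_t),\qquad t^*(\gamma):=\inf\{t\in\R:R(t)\le\gamma\},
\]
with $\inf\emptyset=\infty$. Thus $\cC_\infty(x)=\cY$, and $\cC_{t^*(\gamma)}$ is the oracle set at miscoverage level $\gamma$.

Call an example \emph{visible} if $Y\in\Gamma(X)$ and \emph{hidden} otherwise. For each class, let
\[
r_y:=\P(y\in\Gamma(X)),\qquad a_y:=\P(Y=y,\ y\in\Gamma(X)),\qquad b_y:=\P(Y=y,\ y\notin\Gamma(X)).
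\]
The ratio $a_y/r_y$ is the precision of the shortlist for class $y$, and $o_y:=b_y/a_y$ is the odds that an example of that class is hidden. Only $r_y$ is determined by unlabeled data.

The algorithm has tuning parameters $\kappa,H\ge1$, which express how rare a class and how low a precision we intend to handle. Set
\[
\theta_y:=\tfrac12\max\{w_y/\kappa,\ r_y/H\}.
\]
A \emph{step} for class $y$ repeats the following until it ends. With probability $\theta_y/(1+\theta_y)$, end with a \emph{tick}. Otherwise draw a fresh $X$, buy its label only if $y\in\Gamma(X)$, and end with a \emph{hit} if that label is $y$. The odds of a hit against a tick are $x_y:=a_y/\theta_y$.

Given an integer $D\ge1$, we use two routines. Each takes fresh steps and tracks the number of hits minus the number of ticks.
\begin{itemize}[leftmargin=2em]
\item \textsc{Retrieve}$(y)$ runs until the count reaches $+1$ or $-D$. In the first case it returns the score $s(X,y)$ of the last hit. In the second it returns $\infty$.
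\item \textsc{Check}$(y)$ runs until the count reaches $-1$ or $+D$. It accepts in the first case.
\end{itemize}
By the gambler's ruin formula, the probability $\sigma_y$ that \textsc{Retrieve} returns a finite score and the probability $\tau_y$ that \textsc{Check} accepts are
\begin{equation}\label{eq:balance}
\sigma_y=\frac{x_y+\dots+x_y^D}{1+x_y+\dots+x_y^D},\qquad
\tau_y=\frac{1+\dots+x_y^{D-1}}{1+x_y+\dots+x_y^D},\qquad\text{so that}\quad a_y\tau_y=\theta_y\sigma_y.
\end{equation}
Hence \textsc{Check} applies a weight proportional to $1/a_y$ without knowing $a_y$. It falls short by exactly the factor $\sigma_y$, and the failures of \textsc{Retrieve} account for this shortfall.

\subsection{Retrieve-and-audit conformal prediction}

Algorithm~\ref{alg:main} retrieves examples of about $n$ random classes. It then labels a random sample of inputs to find hidden examples. For each hidden example that passes \textsc{Check}, it retrieves a visible example of the same class, which shows where retrieval has put too much weight. The two sources are combined into a signed estimate of macro-miscoverage.

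\begin{algorithm}[h]
\caption{Retrieve-and-audit conformal prediction}\label{alg:main}
\begin{algorithmic}[1]
\Require Score $s$, shortlist $\Gamma$, weights $w$, level $\alpha$, parameters $\kappa,H,D$, and sizes $n,m>0$ such that $\alpha m$ and $n/m$ are integers
\Ensure Prediction set $\widehat\cC$
\State Draw $\mathrm{Poisson}(n)$ classes independently from $w$ and run \textsc{Retrieve} on each, obtaining $S_1,S_2,\dots$
\For{each of two independent audits}
\State Draw $\mathrm{Poisson}(2\kappa m)$ fresh inputs and buy their labels
\State Keep each hidden example $(X,Y)$ with probability $w_Y/(2\kappa\theta_Y)$, and run \textsc{Check}$(Y)$ if it is kept
\State For each acceptance, run \textsc{Retrieve}$(Y)$ and record the result if it is finite
\EndFor
\State Let $J$ be the number of scores recorded in the first audit, and $S'_1,S'_2,\dots$ the scores recorded in the second
\State $\widehat R(t)\gets\frac1n\#\{i:S_i>t\}+\frac1m\bigl(J-\#\{j:S'_j>t\}\bigr)$ for $t\in\R$
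\State $\widehat\cC\gets\cC_{\hat t}$, where $\hat t=\sup\{t\in\R:\widehat R(t)\ge\alpha\}$ and $\sup\emptyset=-\infty$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:valid}
For every distribution $P$ and every choice of inputs, Algorithm~\ref{alg:main} satisfies
\[
\E\MC(\widehat\cC)\ge1-\alpha.
\]
The expected number of labels it buys is at most $4DHn+4\kappa m(1+8DH)$.
\end{theorem}

Nothing is assumed about the classifier or the class frequencies. The proof, given in Appendix~\ref{app:valid}, has two main parts. First, \eqref{eq:balance} implies that $\E\widehat R(t)\ge R(t)$. Second, although $\widehat R$ is not monotone, it can be revealed as a process with independent increments that cannot jump over $\alpha$. Optional stopping then gives the guarantee with no correction term.

\begin{remark}
The coverage proof uses only that the $\theta_y$ are fixed and satisfy $\theta_y\ge w_y/(2\kappa)$. Estimating $r_y$ from separate unlabeled data therefore preserves validity. The results of this section also hold for the $(g,w)$ macro-coverage of \citet{bdb2026} with fixed weights, where $g$ assigns classes to groups. A step for group $k$ buys the label when $\Gamma(X)$ meets $g^{-1}(k)$, and is a hit when $Y\in\Gamma(X)\cap g^{-1}(k)$. With groups in place of classes, the proofs are unchanged.
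\end{remark}

\subsection{Comparison with the oracle}

The accuracy of the algorithm depends on $P$ through two numbers,
\[
h:=\sum_{y:\,a_y>0}w_y\sigma_y^2o_y,\qquad
\eta:=\sum_{y:\,a_y>0}w_y\,\frac{1-\sigma_y+\sigma_y^2o_y^2}{1+o_y}.
\]
The first governs the variance of the audit, and the second bounds the bias of $\widehat R$.

\begin{theorem}\label{thm:oracle}
For every $P$ and every $\eps\in(0,\alpha]$, with $V:=\alpha/n+2(h+\eps)/m$,
\[
\P\bigl(\MC(\widehat\cC)<1-\alpha-\eps\bigr)\le e^{-\eps^2/(4V)}
\qquad\text{and}\qquad
\P\bigl(\hat t>t^*(\alpha-\eta-\eps)\bigr)\le e^{-\eps^2/(4V)}.
\]
\end{theorem}

To state a label complexity, let $\cP(\kappa,H,\beta)$ be the set of distributions for which
\begin{equation}\label{eq:class}
a_y\ge\frac{w_y}{\kappa}\quad\text{and}\quad a_y\ge\frac{r_y}{H}\quad\text{for all }y,\qquad\text{and}\qquad\sum_yw_yo_y^2\le\beta^2.
\end{equation}
These conditions bound the imbalance, the inverse precision, and the root mean square odds of being hidden. Call a procedure \emph{$(\eps,\delta)$-accurate at $P$} if, with probability at least $1-\delta$,
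\begin{equation}\label{eq:accurate}
\MC(\widehat\cC)\ge1-\alpha-\eps\qquad\text{and}\qquad\Size(\widehat\cC)\le\Size\bigl(\cC_{t^*(\alpha-\eps)}\bigr).
\end{equation}
In the remaining theorems we assume $\alpha,\delta\in(0,1/10]$, $\beta\in[0,\alpha/2]$ and $\eps\in(0,\alpha/10]$. The letters $c,C$ denote positive universal constants.

\begin{theorem}\label{thm:upper}
Suppose $\eps\ge4\beta^2$. There are choices of $n,m,D$, depending only on $\alpha,\beta,\eps,\delta$, for which Algorithm~\ref{alg:main} is valid and, at every $P\in\cP(\kappa,H,\beta)$, is $(\eps,\delta)$-accurate with an expected number of labels at most
\[
C\,\frac{\alpha H+(\beta+\eps)\kappa}{\eps^2}\,\log\frac1\delta .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:oracle}. The imbalance and the inverse precision enter additively, and the number of classes does not enter.

\paragraph{Examples.} We give three illustrations.
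\begin{enumerate}[leftmargin=2em]
\item \emph{Zipf's law.} Let $\P(Y=y)\propto1/y$ on $\{1,\dots,|\cY|\}$, with uniform weights and $o_y\le1$. Then we may take $\kappa=2(1+\log|\cY|)$. For fixed $H,\beta,\alpha,\eps,\delta$, Theorem~\ref{thm:upper} uses $O(\log|\cY|)$ labels.
\item \emph{Exceptional classes.} Suppose the first two conditions in \eqref{eq:class} fail on classes of total weight $\zeta$, while the third holds. Then $\eta\le\zeta+2^{-D}+\beta^2$, so these classes cost at most $\zeta$ in Theorem~\ref{thm:oracle}. They need not be identified in advance.
\item \emph{Short shortlists.} If $\E|\Gamma(X)|\le L$ and $a_y\ge w_y/\kappa$ for all $y$, then $\sum_yw_yr_y/a_y\le\kappa L$. By Markov's inequality, the precision condition holds with $H=\kappa L/\zeta$ outside classes of weight $\zeta$. Thus a budget independent of $|\cY|$ does not require a separate assumption on precision.
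\end{enumerate}

\section{Lower bounds}

The lower bounds concern ordinary macro-coverage, with uniform weights on $\cY=\{0,1,\dots,K\}$. They all use one feature space and one score, described in Appendix~\ref{app:lower}, whose shortlists contain at most two labels. Competing procedures know the distribution of $X$ and may return any prediction set, including sets that do not threshold the score or that leave the shortlist.

\subsection{Optimality among adaptive procedures}

Here a procedure may adaptively choose any inputs $x$, with repetition, and receives an independent draw from $P(\cdot\mid x)$ for each. This includes the sampling model of Section~\ref{sec:method}.

\begin{theorem}\label{thm:lower}
Let $\kappa,H\ge4$, and let $K$ be even and sufficiently large. Suppose a procedure is $(\eps,\delta)$-accurate, and buys at most $B$ labels in expectation, at every $P\in\cP(\kappa,H,\beta)$.
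\begin{enumerate}[(a),leftmargin=2em]
\item If $H\le\kappa$ and $\eps\le\beta/6$, then $\displaystyle B\ge c\,\frac{\alpha H+\beta\kappa}{\eps^2}\log\frac1\delta$.
\item If $\eps\le\beta^2/10$, then $B\ge\sqrt K/12$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $4\le H\le\kappa$ and $4\beta^2\le\eps\le\beta/6$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the label complexity up to a universal constant:
\[
\Theta\Bigl(\frac{\alpha H+\beta\kappa}{\eps^2}\log\frac1\delta\Bigr).
\]
The lower bound does not assume validity outside $\cP(\kappa,H,\beta)$, so in this range the distribution-free guarantee costs at most a constant factor. Part (b) shows that $\beta^2$ is the finest order of accuracy attainable with a budget independent of $K$. With few labels, one cannot tell whether the hidden examples are spread over all classes or concentrated in half of them.

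\subsection{The need to choose which points to label}

Call a procedure \emph{passive} if its only labels are those of $N$ independent draws from $P$. Label-weighted conformal prediction is passive, as is any semi-supervised refinement of it.

\begin{theorem}\label{thm:passive}
Let $H\ge8$, $K\ge29$ and $d=\lfloor\sqrt{H/8}\rfloor$. For every valid passive procedure with $N\le K^{d/(d+1)}$, there is a distribution $P\in\cP(H,H,0)$ under which
\[
\E\Size(\widehat\cC)\ge\frac{K+1}{2},
\]
although the shortlist has at most two labels and macro-coverage one.
\end{theorem}

The proof is in Appendix~\ref{app:passive}. Fix $\alpha,\eps,\delta$. When $\kappa=H$ is constant, Algorithm~\ref{alg:main} needs a constant number of labels, while passive calibration needs a power of $K$. When $\kappa=H=8\log^2K$, Algorithm~\ref{alg:main} is accurate with $O(\log^2K)$ labels, while any valid passive method with at most $K/e$ labels must, on some such problem, return half of the label space on average.

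\section{Discussion}

The cost of guaranteeing macro-coverage depends on how the calibration data are collected. With a random labeled sample it can grow almost linearly in the number of classes, however much unlabeled data is available. With retrieval and an audit, it is governed by class imbalance and by the quality of the shortlists. The classifier being calibrated can safely guide the collection of its own calibration data: a poor classifier gives larger sets, but the guarantee still holds.

\emph{Limitations and future work.} Our guarantee averages over the classes sampled, whereas that of \citet{bdb2026} holds conditionally on the calibration labels. The savings concern labels only. A step may scan on the order of $\kappa|\cY|$ unlabeled inputs, and Theorem~\ref{thm:passive} shows that a large pool cannot be avoided. The upper bound holds for all $\kappa$ and $H$, but we do not claim that it is optimal when $H>\kappa$ or $\beta<6\eps$. We have not optimized constants or run experiments. Natural next steps are to tune the shortlist from pilot labels, to allow for annotator errors, and to test the method on a large species identification system.

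\newpage
\appendix

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\begin{proof}
If $a_y>0$, let $F_y$ be the distribution function of $s(X,y)$ given $Y=y$ and $y\in\Gamma(X)$, and put $v_y=\sigma_y^2o_y$. If $a_y=0$, then $\sigma_y=0$, and we put $F_y=0$ and $v_y=0$. Each $F_y$ is continuous, and $h=\sum_yw_yv_y$.

\emph{The law of the recorded scores.} The scores of successive hits for class $y$ are independent draws from $F_y$, independent of the pattern of hits and ticks. Hence \textsc{Retrieve}$(y)$ returns a value at most $t\in\R$ with probability $\sigma_yF_y(t)$. The $S_i$ therefore form a Poisson process on $\R\cup\{\infty\}$ whose expected number of points above $t$ is
\[
n\sum_yw_y\bigl(1-\sigma_yF_y(t)\bigr).
\]
By Poisson thinning and marking, the scores recorded in one audit form a Poisson process on $\R$. By \eqref{eq:balance}, its expected number of points in $(-\infty,t]$ is
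\[
2\kappa m\sum_yb_y\cdot\frac{w_y}{2\kappa\theta_y}\cdot\tau_y\cdot\sigma_yF_y(t)=m\sum_yw_yv_yF_y(t).
\]
The three processes are independent, and $J\sim\mathrm{Poisson}(mh)$. Consequently
\[
\overline R(t):=\E\widehat R(t)=\sum_yw_y\bigl(1-\sigma_yF_y(t)+v_yF_y(t)\bigr).
\]

\emph{The bias.} We claim that
\begin{equation}\label{eq:bias}
R(t)\le\overline R(t)\le R(t)+\eta\qquad\text{for all }t\in[-\infty,\infty).
\end{equation}
A class with $a_y=0$ contributes $w_y$ to both $R(t)$ and $\overline R(t)$. Any other class has coverage $F_y(t)/(1+o_y)$. Dropping subscripts, its contribution to $\overline R(t)-R(t)$ is $wF(t)$ times
\[
\frac1{1+o}-\sigma+\sigma^2o=\frac{(1-\sigma)(1-\sigma o)+\sigma^2o^2}{1+o}.
\]
The numerator is at most $1-\sigma+\sigma^2o^2$. It is nonnegative if $\sigma o\le1$, and if $\sigma o>1$ it is at least $1-\sigma o+\sigma^2o^2>0$. This proves \eqref{eq:bias}.

\emph{Optional stopping.} Define a right-continuous process $(Z_u)_{0\le u\le3}$, with $Z_0=0$, in three phases.
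\begin{enumerate}[leftmargin=2em]
\item On $(0,1)$, it jumps by $+1/m$ at each of $J$ independent uniform times.
\item On $(1,2)$, it jumps by $+1/n$ at an independent uniform time for each $i$ with $S_i=\infty$.
\item Let $\varphi:[2,3]\to[-\infty,\infty]$ be a decreasing homeomorphism. On $(2,3)$, the process jumps by $+1/n$ when $\varphi(u)$ equals some $S_i$, and by $-1/m$ when $\varphi(u)$ equals some $S'_j$.
\end{enumerate}
The jumps come from independent Poisson processes with atomless intensities. This is where we use that $J$ and the $S'_j$ come from different audits. So $Z$ has independent increments, and almost surely no two jumps coincide. Its mean $\mu(u):=\E Z_u$ is continuous. It is nonnegative and nondecreasing on $[0,2]$, and equals $\overline R(\varphi(u))$ on $(2,3]$.

Let $T$ be the first time at which $Z_u\ge\alpha$, with $T=3$ if there is none. By the definition of $\hat t$, we have $\hat t=\infty$ if $T\le2$, and $\hat t=\varphi(T)$ otherwise. Since $R(\infty)=0$, \eqref{eq:bias} gives $R(\hat t)\le\mu(T)$ in both cases.

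In the first phase, $Z$ moves by single steps on the lattice $m^{-1}\mathbb Z$, which contains $\alpha$. Afterwards it lies in $n^{-1}\mathbb Z\supseteq m^{-1}\mathbb Z$, and its upward jumps are single steps on this finer lattice. It therefore cannot jump over $\alpha$, and $Z_T\le\alpha$. Optional stopping for the martingale $Z_u-\mu(u)$ at the bounded time $T$ yields
\[
\E R(\hat t)\le\E\mu(T)=\E Z_T\le\alpha .
\]

\emph{The number of labels.} Each repetition within a step for class $y$ buys a label with probability $r_y/(1+\theta_y)$, and ends the step with probability $(a_y+\theta_y)/(1+\theta_y)$. By Wald's identity, a step costs $r_y/(a_y+\theta_y)\le2H$ labels on average. The gambler's ruin formula gives the expected number of steps in \textsc{Check} as
\[
\frac{(1+x_y)\sum_{i=1}^Di\,x_y^{i-1}}{\sum_{i=0}^Dx_y^i}\le2D.
\]
Exchanging hits and ticks gives the same bound for \textsc{Retrieve}, which takes exactly $D$ steps if $x_y=0$. By Wald's identity again, line~1 of the algorithm costs at most $4DHn$ labels on average.

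In expectation, each audit buys $2\kappa m$ initial labels and keeps $mw_yb_y/\theta_y$ examples of class $y$. Each kept example leads to at most $4D$ steps on average. Since $r_y/\theta_y\le2H$, the two audits together cost at most
\begin{equation}\label{eq:auditcost}
4\kappa m+16DHm\sum_y\frac{w_yb_y}{a_y+\theta_y}.
\end{equation}
Finally, $w_y/\theta_y\le2\kappa$, so the last sum is at most $2\kappa$. This gives the stated bound.
\end{proof}

\section{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:upper}}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We keep the notation of Appendix~\ref{app:valid}. Set $\lambda=\eps/(2V)$, so that $\lambda\le m/4\le n$. By time $u\in[2,3]$, the expected number of jumps due to the $S_i$ is at most $n\mu(u)$, and the expected number due to the audits is at most $2mh$. The Poisson moment generating function and the inequality $e^z-1-z\le z^2$ for $|z|\le1$ give
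\begin{equation}\label{eq:mgf}
\log\E e^{\pm\lambda(Z_u-\mu(u))}\le\lambda^2\Bigl(\frac{\mu(u)}n+\frac{2h}m\Bigr).
\end{equation}

For the first claim we may assume $\alpha+\eps<1$. The function $R$ is continuous and nonincreasing on $[-\infty,\infty)$, with $R(-\infty)=1$ and $R(\infty)=0$. So the set where $R>\alpha+\eps$ is $[-\infty,t_1)$ for some $t_1\in(-\infty,\infty]$. Let $u_1=\varphi^{-1}(t_1)$. By \eqref{eq:bias} and continuity, $\mu(u_1)\ge\alpha+\eps$. If $R(\hat t)>\alpha+\eps$, then $T>u_1$, and hence $Z_{u_1}<\alpha$. By \eqref{eq:mgf}, this has probability at most
\[
\exp\Bigl\{-\lambda(\mu(u_1)-\alpha)+\lambda^2\Bigl(\frac{\mu(u_1)}n+\frac{2h}m\Bigr)\Bigr\}.
\]
The exponent is nonincreasing in $\mu(u_1)$ because $\lambda\le n$. Substituting $\alpha+\eps$ for $\mu(u_1)$ and using $m\le n$ bounds it by $-\lambda\eps+\lambda^2V=-\eps^2/(4V)$.

For the second claim, let $t_2=t^*(\alpha-\eta-\eps)$. We may assume that $t_2$ is finite, and we put $u_2=\varphi^{-1}(t_2)$. By \eqref{eq:bias} and the monotonicity of $\mu$ on $[0,2]$, we have $\mu(u)\le\alpha-\eps$ for all $u\le u_2$. If $\hat t>t_2$, then $T<u_2$, so $\sup_{u\le u_2}(Z_u-\mu(u))\ge\eps$. Doob's inequality for the submartingale $e^{\lambda(Z_u-\mu(u))}$, together with \eqref{eq:mgf} at $u_2$, bounds the probability of this event by $e^{-\lambda\eps+\lambda^2V}$.
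\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell=\log(2/\delta)$ and $D=\lceil\log_2(4/\eps)\rceil$. Let $m$ be the smallest integer multiple of $1/\alpha$ that is at least $32(2\beta+\eps)\ell/\eps^2$. Let $n$ be the smallest integer multiple of $m$ that is at least $32\alpha\ell/\eps^2$. Since $\beta,\eps\le\alpha$,
\[
m\le C(\beta+\eps)\ell/\eps^2\qquad\text{and}\qquad m\le n\le C\alpha\ell/\eps^2.
\]
Validity follows from Theorem~\ref{thm:valid}.

Let $P\in\cP(\kappa,H,\beta)$. Then $x_y\ge2$ for all $y$, so $1-\sigma_y\le2^{-D}$ and $\eta\le2^{-D}+\beta^2\le\eps/2$. Also $h\le\sum_yw_yo_y\le\beta$ by Cauchy--Schwarz. Apply Theorem~\ref{thm:oracle} with $\eps/2$ in place of $\eps$. Then $V\le\eps^2/(16\ell)$, so each exceptional event has probability at most $\delta/2$. Outside these events the coverage condition in \eqref{eq:accurate} holds, and $\hat t\le t^*(\alpha-\eps)$, which implies the size condition.

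It remains to count labels. Since $x_y\ge2$, the count in \textsc{Retrieve} has drift at least $1/3$. Its final value is at most one, so by Wald's identity it takes at most three steps on average. A step costs at most $r_y/a_y\le H$ labels. Adding \eqref{eq:auditcost}, the expected total is at most
\[
3Hn+4\kappa m+16DH\beta m .
\]
Since $D\beta\le D\sqrt\eps/2\le C$ and $m\le n$, the last term is at most $CHn$. The bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first describe the problem used in all the lower bounds. Let $\cY=\{0,\dots,K\}$ with uniform weights. We call $0$ the head class and the others tail classes. Inputs are pairs $(z,u)\in\cY\times(0,2)$, with shortlist $\Gamma(z,u)=\{0,z\}$. The head class has score $2+u$, and for $z\ge1$ class $z$ has score $u$.

The coordinate $u$ is uniform and independent of $z$. For a parameter $\pi$, the coordinate $z$ equals $0$ with probability $1-\pi$, and is otherwise uniform on $\{1,\dots,K\}$. For a prediction set $\cC$, define
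\[
A(\cC):=\frac1K\sum_{y=1}^K\int_0^2\mathbf 1\{y\in\cC(y,u)\}\,du .
\]
Then $\Size(\cC)\ge\pi A(\cC)/2$, while $\Size(\cC_t)=\pi t/2$ for $t\in(0,2)$. Hence, for such $t$,
\begin{equation}\label{eq:sizeA}
\Size(\cC)\le\Size(\cC_t)\quad\Longrightarrow\quad A(\cC)\le t .
\end{equation}

We also use a standard change-of-measure argument \citep[see][Lemma~1]{kaufmann2016}. Let $P,Q$ have the same feature distribution, and suppose $\mathrm{KL}(P(\cdot\mid x)\,\|\,Q(\cdot\mid x))\le I$ for all $x$. By the chain rule, the divergence between the laws of the transcript is at most $I$ times the expected number of labels under $P$. If an event has probability at least $1-\delta$ under $P$ and at most $\delta\le1/10$ under $Q$, data processing gives
\begin{equation}\label{eq:testing}
BI\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta .
\end{equation}
For Bernoulli distributions with means $p$ and $q$, the divergence is at most $(p-q)^2/(q(1-q))$.

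\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each construction, $t^*$ denotes $t^*(\alpha-\eps)$ under $P$, and $E$ is the event $\Size(\widehat\cC)\le\Size(\cC_{t^*})$. Accuracy at $P$ gives $P(E)\ge1-\delta$. We show that on $E$ the macro-coverage under $Q$ is below $1-\alpha-\eps$, so that accuracy at $Q$ gives $Q(E)\le\delta$. All $o(1)$ terms are deterministic and refer to $K\to\infty$.

\emph{The term $\alpha H/\eps^2$.} Take $\pi=1/2$. At $z=0$ the label is $0$. At $(y,u)$ with $y\ge1$, the label is $y$ with probability $4(1-f)/H$ if $u<1$, and with probability $4f/H$ if $u\ge1$. Otherwise it is $0$. Let $P$ have $f=2\alpha$, and let $Q$ have $f=2\alpha+5\eps\le1/4$.

No examples are hidden. Tail classes have $a_y=1/(HK)$ and precision $2/H$, and $a_0\ge1/2$. Since $H\le\kappa$, both distributions lie in $\cP(\kappa,H,\beta)$.

Given a tail label, $u$ has density $1-f$ on $(0,1)$ and $f$ on $(1,2)$. Thus $2-t^*=(\alpha-\eps)/(2\alpha)+o(1)$. Under $Q$ the density is everywhere at least $2\alpha+5\eps$. By \eqref{eq:sizeA}, on $E$ the macro-miscoverage under $Q$ is at least
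\[
(2\alpha+5\eps)\frac{\alpha-\eps}{2\alpha}-o(1)\ge\alpha+\frac54\eps-o(1),
\]
which exceeds $\alpha+\eps$ for large $K$. At each input with $z\ge1$, the two label probabilities differ by $20\eps/H$, and the probability $q$ under $Q$ satisfies $q(1-q)\ge6\alpha/H$. So \eqref{eq:testing} applies with $I=67\eps^2/(\alpha H)$.

\emph{A family with hidden examples.} Take $\pi=1/\kappa$, and choose $o_1,\dots,o_K\in[0,\beta]$. At $z=y\ge1$ the label is always $y$. At $z=0$ it equals the tail class $y$ with probability $o_y/((\kappa-1)K)$, and otherwise it is $0$. Tail classes then have $a_y=1/(\kappa K)$, precision one, and odds $o_y$. The head class has $a_0\ge1/2$ and is never hidden. Every such distribution lies in $\cP(\kappa,H,\beta)$.

Let $P$ be a member of this family, and put $\bar c=K^{-1}\sum_{y=1}^K(1+o_y)^{-1}\ge1-\beta$. Then
\[
\frac{t^*}2=\frac{K+1}{K}\cdot\frac{1-\alpha+\eps}{\bar c},
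\]
which is below one for large $K$ because $\beta+\eps<\alpha$. Let $Q$ be the member in which all tail classes have odds $\omega$. On $E$ we have $\Size(\widehat\cC)\le\pi$, so the average size of $\widehat\cC$ given $z=0$ is at most $\pi/(1-\pi)\le1$. Hidden examples and the head class therefore contribute only $O(1/K)$ to macro-coverage. By \eqref{eq:sizeA}, on $E$ the macro-coverage under $Q$ is at most
\[
\frac{1-\alpha+\eps}{\bar c\,(1+\omega)}+o(1).
\]
Since $\alpha+\eps\le0.11$, this is below $1-\alpha-\eps$ for large $K$ provided that
\begin{equation}\label{eq:separation}
\bar c\,(1+\omega)\ge1+2.3\,\eps .
\end{equation}

\emph{The term $\beta\kappa/\eps^2$.} Let $P$ have $o_y=\beta/2$ for all tail classes, and let $\omega=\beta/2+3\eps\le\beta$. Then $\bar c(1+\omega)=1+3\eps/(1+\beta/2)$, so \eqref{eq:separation} holds. The label distributions differ only at $z=0$. There the probability of a tail label is $\beta/(2(\kappa-1))$ under $P$ and $\omega/(\kappa-1)$ under $Q$, and a tail label is uniform under both. So \eqref{eq:testing} applies with $I=48\eps^2/(\beta\kappa)$. Together with the first construction, this proves (a).

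\emph{Accuracy below $\beta^2/10$.} Let $P$ have $o_y=\beta$ on a uniformly random half of the tail classes and $o_y=0$ on the others, and let $\omega=\beta/2$. The value of $\bar c$, and hence the event $E$, is the same for every choice of the half. Since $\beta\le1/20$ and $\beta^2\ge10\eps$,
\[
\bar c\,(1+\omega)=\frac{(1+\beta/2)^2}{1+\beta}=1+\frac{\beta^2}{4(1+\beta)}\ge1+2.3\,\eps .
\]
Thus $E^c$ has probability at most $0.1$ under the mixture over $P$. Under $Q$, by Markov's inequality, the event that $E^c$ occurs and at most $10B$ labels are bought has probability at least $0.8$.

The probability of a tail label at $z=0$ is the same under $P$ and $Q$. The two experiments differ only in the sequence of identities of those labels, which we may draw in advance. Its entries are independent and uniform on the random half under $P$, and on all tail classes under $Q$. In both experiments, the first $j$ entries are uniform over distinct $j$-tuples given that they contain no repeat, and a repeat has probability at most $j^2/K$. Their total variation distance is therefore at most $j^2/K$. Taking $j=\lfloor10B\rfloor$ gives $0.7\le100B^2/K$, which proves (b).
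\end{proof}

\section{Proof of Theorem~\ref{thm:passive}}\label{app:passive}

\begin{proof}
We first construct two priors with matching moments. Let $\xi_0,\dots,\xi_d$ be the extremal points of the Chebyshev polynomial of degree $d$, transferred affinely to $[2/H,1]$. Let $\ell_j$ be the value at $0$ of the Lagrange basis polynomial for $\xi_j$. Then
\begin{equation}\label{eq:lagrange}
q(0)=\sum_{j=0}^d\ell_j\,q(\xi_j)\qquad\text{for every polynomial $q$ of degree at most $d$.}
\end{equation}
In particular $\sum_j\ell_j=1$. The signs of the $\ell_j$ alternate, as do the values $\pm1$ of the Chebyshev polynomial at the $\xi_j$. Write $\gamma=\sqrt{2/H}\le1/2$. Applying \eqref{eq:lagrange} to that polynomial gives
\[
\Lambda:=\sum_j|\ell_j|=\cosh\Bigl(d\log\frac{1+\gamma}{1-\gamma}\Bigr)\le\cosh(2d\gamma\log3)\le\cosh(\log3)=\frac53 .
\]
Here we used the convexity of $\log\frac{1+\gamma}{1-\gamma}$ on $[0,1/2]$ and the bound $2d\gamma\le1$. Writing $\ell_j^\pm$ for positive and negative parts, define the probability measures
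\[
\nu_0=\frac2{\Lambda+1}\sum_j\ell_j^+\delta_{\xi_j},\qquad
\nu_1=\frac2{\Lambda+1}\Bigl(\delta_0+\sum_j\ell_j^-\delta_{\xi_j}\Bigr).
\]
By \eqref{eq:lagrange}, their first $d$ moments agree. The first is supported on $[2/H,1]$, and the second gives mass at least $3/4$ to $0$.

Use the problem of Appendix~\ref{app:lower} with $\pi=1/2$. For $\rho\in[0,1]^K$, define $P_\rho$ by giving an input with $z=y\ge1$ the label $y$ with probability $\rho_y$. All remaining labels are $0$. If every $\rho_y\ge2/H$, then $P_\rho\in\cP(H,H,0)$.

Let the $\rho_y$ be independent draws from $\nu_0$, or from $\nu_1$. Given the $N$ inputs, the labels have the same law under the two priors whenever no value $z\ge1$ occurs more than $d$ times. The total variation distance between the two laws of the sample is thus at most
\[
K\binom N{d+1}(2K)^{-(d+1)}\le\frac1{2^{d+1}(d+1)!}\le\frac18 .
\]

Under $\nu_1$ some classes have probability zero. So we modify $P_\rho$ under this prior by replacing each label, with probability $\zeta>0$, by a uniformly random class. This leaves the feature distribution unchanged and adds at most $N\zeta$ to the total variation distance. For a class with $\rho_y=0$, the law of $X$ given $Y=y$ is now the marginal law of $X$. The coverages of all such classes therefore sum to at most $\Size(\widehat\cC)$. Bounding every other coverage by one, and averaging the validity requirement over the prior, gives
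\[
1-\alpha\le\frac{1+K/4}{K+1}+\frac{\E_{\nu_1}\Size(\widehat\cC)}{K+1}.
\]
Since $\alpha\le1/10$ and $K\ge29$, the last term is at least $5/8$. As $\Size(\widehat\cC)/(K+1)$ lies in $[0,1]$, it follows that
\[
\frac{\E_{\nu_0}\Size(\widehat\cC)}{K+1}\ge\frac58-\frac18-N\zeta .
\]
The left side does not depend on $\zeta$, so it is at least $1/2$. Some $\rho$ in the finite support of $\nu_0^{\otimes K}$ therefore satisfies the claim.
\end{proof}

\end{document}
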